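\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\s}{\mathbf{S}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\ls}{\boldsymbol{\lambda}^{*}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Note on Stochastic Comparison for Heavy-Traffic Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Zhou and Shroff on MaxWeight scheduling in discrete time. When the arrivals are i.i.d.\ and bounded, and their rate lies at distance $\epsilon$ from a fixed relative interior point of a facet of the capacity region, in the normal direction, the scaled steady-state workload is within $O(\epsilon\log\frac1\epsilon)$ of an exponential variable in Wasserstein distance. The original proof uses Stein's method. Here we observe that the workload, after a bounded shift, stochastically dominates an exponential variable, so only its mean has to be estimated. One pathwise inequality for MaxWeight then supplies that estimate. The same comparison recovers their single-server and load balancing theorems. A short additional argument removes the logarithm for MaxWeight when the variance of the arriving workload stays away from zero.
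\end{abstract}

\section{Introduction}

Kingman~\cite{kingman62a} showed that the scaled waiting time in a heavily loaded single-server queue is nearly exponential. Parallel queues with one bottleneck behave much like a single server, as Stolyar~\cite{stolyar} proved for MaxWeight at the level of diffusion limits. Three methods have since been used to study such systems directly in steady state.

The drift method of Eryilmaz and Srikant~\cite{es} obtains the mean from a quadratic test function, and the limit law by induction over higher moments. The transform method of Hurtado-Lange and Maguluri~\cite{hm} obtains the limit law from an exponential test function; see the recent tutorial~\cite{tutorial}. Stein's method also gives a rate of convergence in Wasserstein distance. It was applied to a single server in~\cite{gw,bs}, and to discrete-time single-server, load balancing and scheduling systems by Zhou and Shroff~\cite{zs}.

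The main result of~\cite{zs} is the rate $O(\epsilon\log\frac1\epsilon)$ for MaxWeight, with bounded arrivals whose rate approaches the relative interior of a facet. We know of no later proof of it. The argument solves a Stein equation, bounds three derivatives of the solution, and expands the generator into five error terms. These are controlled with several results imported from~\cite{es}, explicit state-space collapse bounds for moments of every order, and H\"older's inequality with an optimized exponent, as in~\cite{hvm}.

This note replaces that argument by two observations.
\begin{itemize}
\item \emph{The mean controls the distribution.} Whatever the policy, a bounded shift of the workload stochastically dominates an exponential variable of almost the right mean. The Wasserstein distance between ordered variables is the difference of their means. Hence the quadratic test function alone gives the limit law and the rate (Proposition~\ref{prop:main}).
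\item \emph{One inequality controls the mean.} Written in terms of the service actually delivered, the MaxWeight rule gives the pathwise inequality~\eqref{eq:key}. It yields stability, state-space collapse and a bound on the wasted capacity. Idle service and inefficient schedules need no separate treatment.
\end{itemize}
The whole proof of the main theorem consists of Proposition~\ref{prop:main}, Lemma~\ref{lem:tail} and the three steps in Section~\ref{sec:sche}. It assumes no result from~\cite{zs} or~\cite{es}.

Most of the ingredients are classical. The martingale lower bound on the tail is due to Kingman~\cite{kingman70} and Ross~\cite{ross}, and the quadratic identity for the mean to Kingman~\cite{kingman62b}. Stochastic order has been used to reduce approximation errors to moment differences by Daly, Lef\`evre and Utev~\cite{dlu}, among others. From~\cite{es} we take the comparison with a pooled server, the comparison of MaxWeight with a perturbed point of the facet, and the idea that waste has probability $O(\epsilon)$. Lemma~\ref{lem:tail} is a drift bound of the kind given by Hajek~\cite{hajek}, proved by the truncation of Bertsimas, Gamarnik and Tsitsiklis~\cite{bgt}. Trading an exponential tail against a rare event to obtain a logarithm comes from~\cite{hvm}. Our contribution is the shorter route through these ingredients, together with the removal of the logarithm when the variance is bounded below (Theorem~\ref{thm:sharp}), which we have not seen elsewhere.

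Section~\ref{sec:model} fixes the model. Section~\ref{sec:single} develops the comparison and applies it to one server. Sections~\ref{sec:lb} and~\ref{sec:sche} treat load balancing and scheduling. Theorems~\ref{thm:single}--\ref{thm:mw} correspond to the theorems with the same numbers in~\cite{zs}.

\section{General model and preliminaries}
\label{sec:model}

There are $N$ queues, and time is slotted. In slot $t$, queue $n$ has length $Q_n(t)$, receives $A_n(t)$ jobs and is offered $S_n(t)$ units of service. All of these are nonnegative integers, and
\begin{equation}
\label{eq:dyn}
\Q(t+1)=\Q(t)+\A(t)-\s(t)+\U(t),\qquad U_n(t)=\max\bigl(S_n(t)-A_n(t)-Q_n(t),0\bigr).
\end{equation}
The exogenous randomness of each slot is independent of the past. Except in Theorem~\ref{thm:light}, arrivals and services are bounded by constants $A_{\max}$ and $S_{\max}$. The parameter $\epsilon>0$ measures the spare capacity. These two constants, and those implicit in $O(\cdot)$, do not depend on $\epsilon$. In bounds containing $\log\frac1\epsilon$ we take $\epsilon\le\frac12$.

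By steady state we mean a stationary version of the system, indexed by $t\in\mathbb{Z}$. A variable without a time argument refers to slot $0$, and a superscript $+$ refers to slot $1$. The Euclidean norm is $\|\cdot\|$, and the Wasserstein distance is
\[
d_W(Y,Y')=\sup\bigl\{|\E h(Y)-\E h(Y')| : h \text{ is $1$-Lipschitz}\bigr\}.
\]
Each model has a variance parameter $\sigma^2$, which may depend on $\epsilon$. Throughout, \emph{$Z$ is exponential with mean $\sigma^2/2$}, and $Z=0$ if $\sigma=0$.

We use the following tail bound.

\begin{lemma}
\label{lem:tail}
Let $V,V^+\ge0$ have the same law. Suppose that, for some $D,\eta>0$,
\[
|V^+-V|\le D\qquad\text{and}\qquad \E\bigl[(V^+)^2-V^2\mid V\bigr]\le 3D^2-2\eta V .
\]
Then $\Prob(V>x)\le Ce^{-\theta x}$ for all $x\ge0$, where $C,\theta>0$ depend only on $D$ and $\eta$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:tail}.
\end{proof}

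\section{Stochastic comparison for a single-server system}
\label{sec:single}

Let $N=1$, and write $q,a,s,u$ for the variables in~\eqref{eq:dyn}. The sequences $a(t)$ and $s(t)$ are i.i.d.\ and independent of each other, with $\E[s-a]=\epsilon$. Put $\sigma^2=\operatorname{Var}a+\operatorname{Var}s$.

\begin{theorem}
\label{thm:single}
If $a\le A_{\max}$ and $s\le S_{\max}$, then $d_W(\epsilon q,Z)\le 4\max(A_{\max},S_{\max})\,\epsilon$.
\end{theorem}

We state the argument in a form that also serves the other two models. Think of $W$ as the workload, $X$ as the arriving work minus the capacity, and $R$ as the capacity wasted.

\begin{proposition}
\label{prop:main}
Let $(W(t),X(t),R(t))_{t\in\mathbb Z}$ be stationary, with $\E W^2<\infty$ and
\[
W(t+1)=W(t)+X(t)+R(t),\qquad W(t)\ge0,\quad R(t)\ge0 .
\]
Suppose that the $X(t)$ are i.i.d.\ with mean $-\epsilon<0$ and variance $\sigma^2$, that $|X(t)|\le D$, and that $X(t)$ is independent of $W(t)$. Then $\E R=\epsilon$ and
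\begin{equation}
\label{eq:main}
d_W(\epsilon W,Z)\;\le\;\epsilon\,\E W-\frac{\sigma^2}{2}+3D\epsilon\;\le\;\E[W^+R]+4D\epsilon .
\end{equation}
\end{proposition}

\begin{proof}
Put $m=\sigma^2/(2\epsilon)$ and $m_0=\max(m-D/2,0)$, and let $\xi$ be exponential with mean $1$.

\textbf{Step 1: $W+D$ stochastically dominates $m_0\xi$.}
We may assume $m_0>0$. Let $\gamma=1/m_0$, so that $2+\gamma D=2\gamma m$. For all real $z$,
\begin{equation}
\label{eq:exp}
e^z\ge 1+z+\frac{z^2}{2+|z|}.
\end{equation}
(For $z\ge0$ this follows from the power series; for $z<0$ it is $\tanh(|z|/2)\le|z|/2$.) Therefore
\[
\E e^{\gamma X}\ge 1-\gamma\epsilon+\frac{\gamma^2\sigma^2}{2+\gamma D}=1 .
\]
The random walk $T_n=X(-1)+\dots+X(-n)$ tends to $-\infty$, and $W\ge T_n$ for every $n$ because $W(\cdot)$ and $R(\cdot)$ are nonnegative. Fix $x\ge0$ and let $\tau=\inf\{n:T_n>x\}$. The submartingale $e^{\gamma T_{n\wedge\tau}}$ starts at $1$, is bounded by $e^{\gamma(x+D)}$, and tends to $0$ on $\{\tau=\infty\}$. By bounded convergence,
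\[
1\le e^{\gamma(x+D)}\,\Prob(\tau<\infty)\le e^{\gamma(x+D)}\,\Prob(W>x).
\]
Thus $\Prob(W+D>y)\ge e^{-\gamma y}$ for $y\ge D$. For $y<D$ the probability is $1$.

\textbf{Step 2: From order to distance.}
If $h$ is $1$-Lipschitz, both functions $y\mapsto y\pm h(y)$ are nondecreasing. Step~1 therefore gives $d_W(W+D,m_0\xi)\le \E W+D-m_0$. By the triangle inequality,
\begin{equation}
\label{eq:tri}
d_W(W,m\xi)\le D+(\E W+D-m_0)+(m-m_0)=\E W-m+2D+2(m-m_0).
\end{equation}
Since $m-m_0\le D/2$, multiplying by $\epsilon$ gives the first inequality in~\eqref{eq:main}.

\textbf{Step 3: The mean.}
Take expectations in $W^+-R=W+X$ and in its square. By stationarity and independence, $\E R=\epsilon$ and
\begin{equation}
\label{eq:mean}
2\epsilon\,\E W=\sigma^2+\epsilon^2+2\E[W^+R]-\E R^2 .
\end{equation}
Dropping $\E R^2$ and using $\epsilon\le D$ gives the second inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
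Take $(W,X,R)=(q,a-s,u)$ and $D=\max(A_{\max},S_{\max})$. Since $\E[(q^+)^2-q^2\mid q]\le D^2-2\epsilon q$, Lemma~\ref{lem:tail} gives $\E q^2<\infty$. Now apply~\eqref{eq:main}, noting that $q^+u=0$.
\end{proof}

\begin{remark}
The test function $h(y)=y$ shows that $d_W(\epsilon W,Z)\ge|\epsilon\,\E W-\sigma^2/2|$. So, in the setting of Proposition~\ref{prop:main}, the Wasserstein error equals the error in the mean to within $3D\epsilon$. In particular, heavy-traffic optimality in the mean already forces the exponential approximation.
\end{remark}

Truncating the random walk extends the result to light tails.

\begin{theorem}
\label{thm:light}
In place of boundedness, suppose that $\E e^{\theta_1a}\le D_1$ and $\E e^{\theta_2s}\le D_2$, for positive constants $\theta_1,\theta_2,D_1,D_2$ independent of $\epsilon$. Then $d_W(\epsilon q,Z)=O(\epsilon\log\frac1\epsilon)$.
\end{theorem}
\begin{proof}
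See Appendix~\ref{app:light}.
\end{proof}

\section{Stochastic comparison for the load balancing problem}
\label{sec:lb}

A dispatcher now divides an i.i.d.\ stream of arrivals $A_\Sigma(t)\le A_{\max}$ among the queues. The services $S_n(t)\le S_{\max}$ are i.i.d.\ in time and independent of the arrivals. With $S_\Sigma=\sum_nS_n$, let $\E[S_\Sigma-A_\Sigma]=\epsilon$ and $\sigma^2=\operatorname{Var}A_\Sigma+\operatorname{Var}S_\Sigma$. A policy is \emph{throughput optimal} if, for each $\epsilon$, the system is positive recurrent and $\|\Q\|$ has finite moments of all orders in steady state.

\begin{theorem}
\label{thm:lb}
If the policy is throughput optimal and $\E[\|\Q^+\|_1\|\U\|_1]=O(g(\epsilon))$, then
\[
d_W(\epsilon\|\Q\|_1,Z)=O(\max(g(\epsilon),\epsilon)).
\]
\end{theorem}
\begin{proof}
Apply~\eqref{eq:main} with $(W,X,R)=(\|\Q\|_1,\,A_\Sigma-S_\Sigma,\,\|\U\|_1)$ and $D=\max(A_{\max},NS_{\max})$.
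\end{proof}

\section{Stochastic comparison for the scheduling problem}
\label{sec:sche}

We use the model of~\cite{zs}, with the conventions of~\cite{es} on which it is based. The schedules form a finite set $\mathcal S\subset\{0,\dots,S_{\max}\}^N$, whose convex hull $\mathcal R$ is the capacity region. Fix a facet of $\mathcal R$, that is, a face of dimension $N-1$,
\[
\mathcal F=\{\mathbf r\in\mathcal R:\inner{\cc}{\mathbf r}=b\},
\]
where $\cc\ge0$, $\|\cc\|=1$ and $\inner{\cc}{\mathbf r}\le b$ on $\mathcal R$. Fix also a point $\ls$ in the relative interior of $\mathcal F$. The arrival vectors are i.i.d., with $A_n\le A_{\max}$ and
\[
\E\A=\ls-\epsilon\cc .
\]
MaxWeight chooses $\s(t)\in\mathcal S$ to maximize $\inner{\Q(t)}{\s(t)}$, with ties resolved at random. Put $\sigma^2=\operatorname{Var}\inner{\cc}{\A}$. If the queues have independent arrivals, as in~\cite{zs}, then $\sigma^2=\sum_nc_n^2\operatorname{Var}A_n$.

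\begin{theorem}
\label{thm:mw}
In the scheduling system above, under MaxWeight, a steady state exists, and every steady state satisfies
\[
d_W\bigl(\epsilon\inner{\cc}{\Q},Z\bigr)=O\Bigl(\epsilon\log\frac1\epsilon\Bigr).
\]
\end{theorem}

\begin{proof}
Let $\hat\s=\s-\U$ be the service actually delivered, so that $\Q^+=\Q+\A-\hat\s$. Set
\[
W=\inner{\cc}{\Q},\quad X=\inner{\cc}{\A-\ls},\quad R=\inner{\cc}{\ls-\hat\s},\quad \Q_\perp=\Q-W\cc,\quad V=\|\Q_\perp\| .
\]
Then $W^+=W+X+R$ and $\E X=-\epsilon$. Also $R\ge b-\inner{\cc}{\s}\ge0$.

We need three constants, none depending on $\epsilon$.
\begin{itemize}
\item Let $D=\sqrt N\max(A_{\max},S_{\max})$. This is the diameter of a cube containing $\mathbf 0,\A,\s,\hat\s$ and $\ls$. Hence $|X|$, $R$ and $\|\Q^+-\Q\|$ are at most $D$.
\item Choose $\delta\in(0,D]$ so that $\ls+\mathbf v\in\mathcal R$ whenever $\mathbf v\perp\cc$ and $\|\mathbf v\|\le\delta$. This is possible because $\ls$ is in the relative interior of a facet.
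\item Choose $\rho\in(0,D]$ so that $R>0$ implies $R\ge\rho$. This is possible because $\hat\s$ lies in the finite set $\{0,\dots,S_{\max}\}^N$.
\end{itemize}

\textbf{Step 1: The pathwise inequality.}
The schedule $\s$ maximizes $\inner{\Q}{\cdot}$ over $\mathcal R$. Comparing it with $\ls+\delta\Q_\perp/V$ (or with $\ls$ if $V=0$) gives $\inner{\Q}{\s}\ge\inner{\Q}{\ls}+\delta V$. If $U_n>0$, then both $Q_n$ and $U_n$ are at most $S_n$, so $\inner{\Q}{\U}\le\|\s\|^2\le D^2$. Together these give, from any state,
\begin{equation}
\label{eq:key}
WR+\inner{\Q_\perp}{\ls-\hat\s}\;=\;\inner{\Q}{\ls-\hat\s}\;\le\;D^2-\delta V .
\end{equation}

\textbf{Step 2: Stability and collapse.}
Expand $\|\Q^+\|^2$ and $\|\Q_\perp^+\|^2$, writing $\A-\hat\s=(\A-\ls)+(\ls-\hat\s)$. Given $\Q$, the first bracket has mean $-\epsilon\cc$, which is orthogonal to $\Q_\perp$. The second bracket is controlled by~\eqref{eq:key}, in which $WR\ge0$. We obtain
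\begin{align}
\E\bigl[\|\Q^+\|^2-\|\Q\|^2\mid\Q\bigr]&\le 3D^2-2\epsilon W-2\delta V\le 3D^2-2\min(\epsilon,\delta)\|\Q\|,\label{eq:stab}\\
\E\bigl[(V^+)^2-V^2\mid\Q\bigr]&\le 3D^2-2\delta V.\label{eq:ssc}
\end{align}
The drift in~\eqref{eq:stab} is at most $-1$ outside a finite set, so a steady state exists by Foster's criterion. Fix any steady state. Lemma~\ref{lem:tail} applied to $\|\Q\|$ gives $\E W^2<\infty$, so Proposition~\ref{prop:main} applies. Lemma~\ref{lem:tail} applied to $V$ gives $\Prob(V>x)\le Ce^{-\theta x}$, with $C$ and $\theta$ independent of $\epsilon$.

\textbf{Step 3: Wasted capacity.}
By~\eqref{eq:key} and the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:waste}
WR\le D(D+V).
\end{equation}
The left side vanishes unless $R\ge\rho$. Hence, for every $x\ge0$,
\[
WR\le D(D+x)\frac{R}{\rho}+D\max(V-x,0).
\]
Take expectations, use $\E R=\epsilon$, and choose $x=\theta^{-1}\log\frac1\epsilon$:
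\[
\E[WR]\le D(D+x)\frac{\epsilon}{\rho}+\frac{DC}{\theta}e^{-\theta x}=O\Bigl(\epsilon\log\frac1\epsilon\Bigr).
\]
Since $W^+\le W+D$, we have $\E[W^+R]\le\E[WR]+D\epsilon$. The theorem now follows from~\eqref{eq:main}.
\end{proof}

The proof requires no lower bound on $\sigma^2$, whereas the estimate of the third-order term in~\cite{zs} divides by it. When such a lower bound is available, the rate improves.

\begin{theorem}
\label{thm:sharp}
In the setting of Theorem~\ref{thm:mw}, suppose that $\sigma^2\ge\sigma_0^2>0$ for all $\epsilon$. Then
\[
d_W\bigl(\epsilon\inner{\cc}{\Q},Z\bigr)=O(\epsilon),\qquad\text{and hence}\qquad \E\inner{\cc}{\Q}=\frac{\sigma^2}{2\epsilon}+O(1).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

\begin{remark}
The error bound for the mean in~\cite{hvm} is $O(\log\frac1\epsilon)$. That paper also allows random channel states and several bottlenecks, which Theorem~\ref{thm:sharp} does not cover.
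\end{remark}

\section{Conclusion}

In each of the three models, the workload lies above a shifted exponential variable, so a bound on its mean is also a Wasserstein bound. For MaxWeight, the bound on the mean comes from the single inequality~\eqref{eq:key}. The comparison depends on the workload being one-dimensional, and we make no claim about systems with several bottlenecks.

\section*{Appendix}
\appendix

\section{Proof of Lemma~\ref{lem:tail}}
\label{app:tail}

Let $K=3D^2/\eta$. Since $2V(V^+-V)\le(V^+)^2-V^2$,
\begin{equation}
\label{eq:lin}
\E[V^+-V\mid V]\le-\eta/2\qquad\text{on }\{V\ge K\}.
\end{equation}
Fix $x\ge K$ and put $\phi(v)=\max(v,x+D)$. The difference $\phi(V^+)-\phi(V)$ is bounded by $D$. It has mean zero, as one sees by replacing $\phi$ with $\min(\phi,M)$ and letting $M\to\infty$. It vanishes when $V\le x$, and it equals $V^+-V$ when $V>x+2D$. Therefore
\[
0\le D\,\Prob(x<V\le x+2D)-\frac\eta2\,\Prob(V>x+2D),
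\]
that is, $\Prob(V>x+2D)\le\frac{2D}{2D+\eta}\,\Prob(V>x)$. Iterating from $x=K$ proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:light}}
\label{app:light}

Take $(W,X,R)=(q,a-s,u)$. By Lindley's recursion, $q$ has the law of $\sup_{n\ge0}T_n$. For small $\beta>0$ we have $\E e^{\beta X}<1$, so $\E e^{\beta q}\le\sum_{n\ge0}(\E e^{\beta X})^n<\infty$. Thus~\eqref{eq:mean} holds, and it gives $\E q-m\le\epsilon/2$.

The exponential moment bounds give $\sigma^2=O(1)$. They also let us choose $1\le D=O(\log\frac1\epsilon)$ with $\E[X^2;|X|>D]\le\epsilon^2$. Then $X'=\min(X,D)$ has mean at least $-\epsilon(1+\epsilon)$, and $\E[X^2;|X|\le D]\ge\sigma^2$. Redefine $m_0=\max\bigl(\frac{m}{1+\epsilon}-\frac D2,0\bigr)$. If $m_0>0$ and $\gamma=1/m_0$, then~\eqref{eq:exp} gives
\[
\E e^{\gamma X'}\ge1-\gamma\epsilon(1+\epsilon)+\frac{\gamma^2\sigma^2}{2+\gamma D}=1 .
\]
The walk with steps $X'$ lies below $T_n$, and its steps are at most $D$. Step~1 of Proposition~\ref{prop:main} therefore applies to it, and~\eqref{eq:tri} follows. Since $m-m_0\le(\sigma^2+D)/2$, we conclude that $d_W(\epsilon q,Z)\le\epsilon^2/2+(3D+\sigma^2)\epsilon$. \qed

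\section{Proof of Theorem~\ref{thm:sharp}}
\label{app:sharp}

We keep the notation of the proof of Theorem~\ref{thm:mw}. It suffices to show that $\E[WR]=O(\epsilon)$. Define
\[
\kappa=\frac{\min(\delta,\rho)}{4D},\qquad H=V-\kappa W,\qquad \beta=\min\Bigl(\frac\theta2,\frac{\delta}{32D^2}\Bigr),\qquad \alpha=\beta\kappa .
\]
We show in turn that $\E[WR]=O(\E e^{\beta H})$, that $\E e^{\beta H}=O(\E e^{-\alpha W})$, and that $\E e^{-\alpha W}=O(\epsilon)$.

First, on $\{R>0\}$, inequality~\eqref{eq:waste} gives $V\ge\rho W/D-D$, and so $\kappa W\le H+D$. On this event $WR\le DW\le(D/\alpha)e^{\alpha W}\le(D/\alpha)e^{\beta D}e^{\beta H}$. This proves the first bound.

Second, $|H^+-H|\le2D$. Let $K=3D^2/\delta$. As in~\eqref{eq:lin}, inequality~\eqref{eq:ssc} gives
\[
\E[H^+-H\mid\Q]\le-\delta/2+\kappa D\le-\delta/4\qquad\text{on }\{V\ge K\}.
\]
Since $e^z\le1+z+z^2$ for $|z|\le1$, the quantity $\E[e^{\beta(H^+-H)}\mid\Q]$ is at most $1-\beta\delta/8$ on this event. Elsewhere it is at most $e$, and there $e^{\beta H}\le e^{\beta K}e^{-\alpha W}$. Because $\E e^{\beta H}\le\E e^{\beta V}<\infty$, stationarity gives
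\[
\frac{\beta\delta}{8}\,\E e^{\beta H}\le e^{1+\beta K}\,\E e^{-\alpha W}.
\]

Third, $e^{-\alpha W^+}\ge e^{-\alpha(W+X)}(1-\alpha R)\ge e^{-\alpha W}e^{-\alpha X}-\alpha e^{\alpha D}R$. Taking expectations yields
\[
\bigl(\E e^{-\alpha X}-1\bigr)\,\E e^{-\alpha W}\le\alpha e^{\alpha D}\epsilon .
\]
By~\eqref{eq:exp}, the first factor is at least $\alpha^2\sigma_0^2/(2+\alpha D)$. Hence $\E e^{-\alpha W}=O(\epsilon)$. \qed

\end{document}
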